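# Jacobian Estimates of the Lyapunov Exponent Under Nondegenerate Noise: Sharp Worst-Case Error and Block Length

Claude

*Autonomous unpublished manuscript*

The Jacobian method estimates the dominant Lyapunov exponent from $N$ observations by multiplying $M$ fitted Jacobian matrices, each in error by $O_p(\beta_N)$. McCaffrey, Ellner, Gallant, and Nychka (1992) proved consistency for blocks of logarithmic length and conjectured that the estimation error is $O_p(\beta_N)$ whenever $M\beta_N\to0$. Under an anticoncentration condition on the true Jacobians, we prove that the error is $O_p(\beta_N\log M)$ throughout that range, however the fit depends on the data. Under this condition neither the logarithm nor the range can be improved, so the conjecture is false as stated. We verify the condition, for any number of lags, for bounded stationary autoregressions with a bounded noise density and nonsingular Jacobians, when the regression function is analytic and satisfies an explicit generic condition. If the Jacobians can be singular, we still obtain polynomial block lengths and rates. Finally, given a bound on the order of $\beta_N$, a regularized estimate is consistent with $M=N$ under the 1992 assumptions alone.

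KEY WORDS: Anticoncentration; Chaos; Convex cones; Nonlinear autoregression; Products of random matrices.

## 1. INTRODUCTION

The sign of the dominant Lyapunov exponent tells whether a fluctuating system amplifies small disturbances or forgets them. A standard way to estimate the exponent is to fit the dynamics by regression, differentiate the fit along the observed trajectory, and multiply the resulting matrices (Eckmann and Ruelle 1985; McCaffrey et al. 1992). The product must be long for its growth rate to be near the exponent, yet every additional factor brings another error. This article is about how long the product can safely be.

Our main application is to the model

$$x_t=f(x_{t-1},\ldots,x_{t-d})+\sigma\varepsilon_t,\tag{1.1}$$

where the $\varepsilon_t$ are iid and each is independent of the earlier values of the series. Put $X_t=(x_t,\ldots,x_{t-d+1})$. Let $J(z)$ be the $d\times d$ matrix with first row $\nabla f(z)$, ones on the subdiagonal, and zeros elsewhere. With $J_t=J(X_t)$ and $T_M=J_{M-1}\cdots J_0$, the exponent is

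$$\lambda=\lim_{M\to\infty}\lambda_M,\qquad \lambda_M=M^{-1}\log\|T_M\|.\tag{1.2}$$

The Jacobian estimate $\hat\lambda_M$ replaces each $J_t$ in $\lambda_M$ by an estimate $\hat J_t$ based on $N\ge M$ observations.

Suppose that the errors $\hat J_t-J_t$ are uniformly $O_p(\beta_N)$. The bounds of McCaffrey et al. (1992) on $\hat\lambda_M-\lambda_M$ require $M=O(\log(1/\beta_N))$. We show that if the noise spreads the tangent direction sufficiently (Assumption 3 with $\kappa=1$), then

$$\hat\lambda_M-\lambda_M=O_p(\beta_N\log M)\quad\text{whenever}\quad M\beta_N\to0.\tag{1.3}$$

When $\beta_N=N^{-1/4}$, for example, the admissible block length grows from $O(\log N)$ to $o(N^{1/4})$.

Section 2 describes the underlying perturbation problem. Section 3 reviews earlier error bounds, states the main theorem, and introduces an estimate that can use the whole sample. Section 4 derives the anticoncentration condition from properties of $f$ and the noise. Section 5 gives examples, including those that show (1.3) to be sharp, and Section 6 discusses the scope of the results. Proofs are in the appendixes.

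## 2. LYAPUNOV EXPONENTS OF PERTURBED MATRIX PRODUCTS

We use the Euclidean norm $|\cdot|$ and the operator norm $\|\cdot\|$. Write $T_{s,t}=J_{t-1}\cdots J_s$, with $T_{t,t}$ the identity.

*Definition 2.1 (Worst-Case Error).* A sequence of matrices $U=(U_0,\ldots,U_{M-1})$ is *$\delta$-admissible* if $\|U_t\|\le\delta$ for all $t$. Let $T^U_{s,t}$ and $T^U_M$ be the products formed from the matrices $J_t+U_t$. The worst-case error is

$$\mathcal E_M(\delta)=\sup_U\left|M^{-1}\log\|T_M^U\|-\lambda_M\right|,\tag{2.1}$$

where $U$ ranges over the $\delta$-admissible sequences.

The supremum is taken after the trajectory is known. This is appropriate because a fitted Jacobian depends on the whole sample, including later observations.

No bound close to $\delta$ can hold without some nondegeneracy. Consider the linear model $x_t=x_{t-1}-x_{t-2}/4+\varepsilon_t$, whose Jacobian has the double eigenvalue $1/2$. Here $\lambda_M=\log(1/2)+O(M^{-1}\log M)$. Adding $\delta$ to the second coefficient moves the eigenvalues to $1/2\pm\sqrt\delta$. If $M\sim\delta^{-3/4}$, then $M\delta\to0$ but $\mathcal E_M(\delta)\ge(2+o(1))\sqrt\delta$.

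Much is known about the limiting exponent under more restricted perturbations. It depends analytically on factors that strictly preserve a cone (Ruelle 1979), and it is stable under independent, absolutely continuous perturbations (Ledrappier and Young 1991). Under irreducibility and gap conditions it is a Hölder continuous function of the law of the factors (Le Page 1989; Duarte and Klein 2016; Barrientos 2026). In the other direction, Bochi (2002), following Mañé, showed that small perturbations can destroy a positive exponent by steering an expanding direction into a contracting one. To control (2.1) we must find how many steps such steering requires.

## 3. ESTIMATING LYAPUNOV EXPONENTS FROM LONG BLOCKS

### 3.1 Earlier Error Bounds

McCaffrey et al. (1992, thm. 3.1) expanded the estimated product and bounded each true factor by $\alpha=\sup_t\|J_t\|$. They obtained the bounds $O_p(\beta_N^{1/M})$ and $O_p(\beta_N(\alpha/\rho)^M)$, where $\rho<e^\lambda$. Their Conjecture 3.1 asserts the rate $O_p(\beta_N)$ whenever $M\beta_N\to0$.

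Whang and Linton (1999) and Shintani and Linton (2004) proved asymptotic normality for kernel and neural net estimates. They allow polynomial block lengths, and $M=N$ in a favorable case. Their results assume a growth bound on the derivatives of $\log\|T_M\|$ with respect to the individual Jacobians, which for $d\ge2$ is a hypothesis about the sensitivity we wish to control. The largest derivative can also overstate that sensitivity. For a noisy one-dimensional map that visits a quadratic critical point it is of order $M$, which leads to an error bound of order $M\beta_N$.

### 3.2 Error of the Jacobian Estimate

The results of this section apply to any sequence of random $d\times d$ matrices. The block length $M$ may depend on $N$, with $2\le M\le N$. Our first assumption is that of McCaffrey et al. (1992), and the second follows from their remaining assumptions.

*Assumption 1.* For some $\beta_N\to0$, $\max_{0\le t<N}\|\hat J_t-J_t\|=O_p(\beta_N)$.

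*Assumption 2.* The sequence $\{J_t\}$ is stationary and ergodic, $E\log^+\|J_0\|<\infty$, and $\lambda>-\infty$.

The new assumption concerns only the true system. Let $v$ be uniform on the unit sphere and independent of the process, and put $u_t=T_tv$. The distance to the empty set is $\infty$.

*Assumption 3.* There are $K<\infty$ and $\kappa\in(0,1]$ such that

$$P\{\operatorname{dist}(u_{t+1},\partial\Gamma)\le\eta|u_t|\}\le K\eta^\kappa\tag{3.1}$$

for all $t\ge0$, all $\eta>0$, and every open convex cone $\Gamma\subset\mathbb R^d$ that is a measurable function of $J_{t+1},J_{t+2},\ldots$.

In words, the later Jacobians do not locate the tangent direction too precisely. For $d=1$, (3.1) reduces to $P(|J_t|\le\eta)\le K\eta^\kappa$. Section 4 treats $d\ge2$.

Define $h_1(M)=\log M$, and $h_\kappa(M)=M^{1/\kappa-1}$ for $\kappa<1$.

**Theorem 3.1.** *Suppose that Assumption 3 holds. For every $p\in(0,1)$ there are positive constants $c_p$ and $C_p$, depending only on $p,d,K,\kappa$, such that*

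$$P\{\mathcal E_M(\delta)>C_p\,\delta\,h_\kappa(M)\}\le p\quad\text{whenever}\quad M\delta^\kappa\le c_p.\tag{3.2}$$

*If Assumption 1 also holds, then*

$$\hat\lambda_M-\lambda_M=O_p(\beta_Nh_\kappa(M))\quad\text{whenever}\quad M\beta_N^\kappa\to0.\tag{3.3}$$

*If in addition Assumption 2 holds and $M\to\infty$, then $\hat\lambda_M\to\lambda$ in probability.*

The bounds need no mixing condition and no gap between exponents. In the range of (3.3) the estimation error is $o_p(M^{-1}\log M)$. Hence any limit law for $\sqrt M(\lambda_M-\lambda)$ also holds for $\sqrt M(\hat\lambda_M-\lambda)$, for every regression method that satisfies Assumption 1.

The proof, in Appendix A, replaces one factor at a time, as in Lindeberg's method. It is related to Wegner's (1981) eigenvalue estimate and to Stollmann's (2000) coordinatewise proof of such estimates, with convexity in place of the monotonicity used there. The use of noise to prevent cancellation between past and future products goes back to Ledrappier and Young (1991); see also Atnip, Froyland, González-Tokman, and Quas (2023).

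### 3.3 Using the Whole Sample

For longer blocks, the danger is that $\hat\lambda_M$ will be too small. This can be prevented by including products from which some factors have been removed. For $\mathbf A=(A_0,\ldots,A_{M-1})$, write $A_{s,t}=A_{t-1}\cdots A_s$ and define

$$Z_\delta(\mathbf A)=\|A_{0,M}\|+\sum_{k=1}^M\delta^k\sum_{0\le t_1<\cdots<t_k<M}\|A_{t_k+1,M}\|\cdots\|A_{t_1+1,t_2}\|\,\|A_{0,t_1}\|.\tag{3.4}$$

Grouping terms by $t_1$ shows that $Z_\delta(\mathbf A)=z_0$, where

$$z_M=1,\qquad z_t=\|A_{t,M}\|+\delta\sum_{s=t}^{M-1}z_{s+1}\|A_{t,s}\|.\tag{3.5}$$

Thus $Z_\delta$ can be computed with $O(M^2)$ matrix operations. Choose $\delta_N\to0$ with $\delta_N/\beta_N\to\infty$, and set

$$\tilde\lambda_M=M^{-1}\log Z_{\delta_N}(\hat J_0,\ldots,\hat J_{M-1}).$$

Define $r_1(\delta)=\delta\log(1/\delta)$, and $r_\kappa(\delta)=\delta^\kappa$ for $\kappa<1$.

**Theorem 3.2.** *Suppose that Assumption 1 holds, and let $M\le N$ be arbitrary. Then $P(\tilde\lambda_M\ge\lambda_M)\to1$. Moreover:*

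*(a) Under Assumption 2, $\tilde\lambda_M\to\lambda$ in probability whenever $M\to\infty$.*

*(b) Under Assumption 3,*

$$\tilde\lambda_M-\lambda_M=O_p(r_\kappa(\delta_N)),\qquad(\hat\lambda_M-\lambda_M)^+=O_p(r_\kappa(\beta_N)).$$

Part (a) adapts the classical argument for upper semicontinuity of the exponent, and it applies to deterministic systems as well as noisy ones. Both parts are proved in Appendix A.

## 4. CONDITIONS ON THE AUTOREGRESSION

We now verify Assumption 3 for (1.1) with $d\ge2$. The noise enters only one coordinate and affects the Jacobians only through $\nabla f$, so several steps are needed to spread the tangent direction.

*Assumption 4.* The series $\{x_t\}$ is stationary and takes values in a compact interval $\mathcal I$. The noise $\sigma\varepsilon_t$ has a bounded density, and $f$ is real analytic in a neighborhood of $\mathcal I^d$.

The noise may be arbitrarily small, and its density need not be smooth or bounded below. The remaining condition can be checked at a single point, which the series need not visit.

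*Assumption 5.* For some $x_*$ in the interior of $\mathcal I$, the matrix $J_*=J(x_*,\ldots,x_*)$ has nonzero eigenvalues $\gamma_1,\ldots,\gamma_d$ whose $d(d-1)$ ratios $\gamma_a/\gamma_b$, $a\ne b$, are distinct. The Hessian $H$ of $f$ at the same point satisfies

$$\sum_{j,k=1}^dH_{jk}\,\gamma_a^{-j}\gamma_b^{\,j-k}\ne0\qquad(a\ne b).\tag{4.1}$$

The eigenvalue conditions exclude a proper algebraic set of gradients. For each remaining gradient, (4.1) excludes finitely many proper subspaces of Hessians. Assumption 5 therefore holds on an open set of full measure in the space of first and second derivatives at the chosen point. If $H$ has exactly one nonzero entry, (4.1) is automatic.

Note that $|\det J(z)|=|\partial_df(z)|$.

**Theorem 4.1.** *Under Assumptions 4 and 5, Assumption 3 holds*

*(a) with $\kappa=1$, if $\partial_df$ has no zero in $\mathcal I^d$;*

*(b) with every $\kappa<1$, if $\partial_df$ and $\partial_d^2f$ have no common zero in $\mathcal I^d$;*

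*(c) with some $\kappa>0$, in all cases.*

Under Assumption 1, case (a) gives (1.3). In case (b), if $M=O(\beta_N^{-\theta})$ for some $\theta<1$, the error is $O_p(\beta_NM^\epsilon)$ for every $\epsilon>0$.

The proof is in Appendix B. It combines a Lie algebra argument of the kind used in control theory (Jakubczyk and Sontag 1990) with the smoothing produced by repeated multiplication along analytic families (compare Ricci and Stein 1988).

## 5. EXAMPLES

### 5.1 Hénon and Mackey–Glass Systems

Let $f=g(x_{t-1})+bx_{t-2}$, with $b\ne0$ and $g$ analytic and not affine. Choose $x_*$ with $g'(x_*)\ne0$, $g'(x_*)^2\ne-4b$, and $g''(x_*)\ne0$. Then $\gamma_1\ne\pm\gamma_2$, so Assumption 5 holds. Thus $\kappa=1$ for every bounded stationary version of the system whose noise has a bounded density. This includes the Hénon map, for which $g(x)=1-1.4x^2$ and $b=0.3$.

The discrete Mackey–Glass model of McCaffrey et al. (1992, eq. 3.10) has $f=-0.05x_{t-1}+g(x_{t-5})$ with $g(x)=2.1x/(1+x^{10})$. The zeros of $g'$ are simple. Enlarging $\mathcal I$ if necessary, take $x_*$ near one of them, with $g'(x_*)=0.05\rho^4$ and $\rho>0$ small. The eigenvalues solve $\gamma^4(1+20\gamma)=\rho^4$. One is near $-0.05$, and the others are

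$$\gamma_k=\rho\,\mathrm i^k\{1-5\rho\,\mathrm i^k+O(\rho^2)\},\qquad k\bmod4.$$

The twelve ratios $\gamma_{k+j}/\gamma_k=\mathrm i^j\{1-5\rho\,\mathrm i^k(\mathrm i^j-1)+O(\rho^2)\}$, $j=1,2,3$, are distinct for small $\rho$. The other eight ratios are four distinct small numbers and their reciprocals. Hence Theorem 4.1(b) applies to every noisy version that satisfies Assumption 4.

### 5.2 Sharpness of the Bounds

Let $a>2$ and $|b|<1$, and consider

$$x_t=\frac a{2\pi}\sin(2\pi x_{t-1})+bx_{t-2}+\varepsilon_t,\qquad\varepsilon_t\ \text{uniform on }[0,1].\tag{5.1}$$

This Feller chain preserves a large compact square, so it has a bounded stationary version. The values $x_t$ modulo 1 are iid uniform, and therefore the Jacobians are iid.

When $b=0$ we take $d=1$. Then $P(|J_t|\le\eta)\le\eta/a$, so $\kappa=1$. When $b\ne0$ we take $d=2$, and $\kappa=1$ by Section 5.1.

**Theorem 5.1.** *For (5.1), $\lambda\ge\log(a/2)>0$. Let $\beta_N\to0$ and $M\to\infty$.*

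*(a) If $b=0$ and $M\beta_N\to0$, there are $\hat J_t$ with $|\hat J_t-J_t|\le\beta_N$ such that*

$$\frac{\hat\lambda_M-\lambda_M}{\beta_N\log M}\to\frac2{\pi a}\quad\text{in probability}.$$

*(b) If $b\ne0$ and $\liminf M\beta_N>0$, there are $\hat J_t$ with $\|\hat J_t-J_t\|\le\beta_N$ such that*

$$\liminf P(\hat\lambda_M<\lambda/3)>0.$$

The proof is in Appendix C. Both constructions change only the upper left entry of $J_t$. Because the observed states are distinct almost surely, the altered matrices are the Jacobians of a smooth regression function at those states.

The system in (a) has a unique invariant law, reached in two steps, and it meets all the assumptions of McCaffrey et al. (1992). Their conjectured rate therefore fails even for a smooth, noisy, chaotic map. The system in (b) has nonsingular Jacobians. For that system, with $M\to\infty$, Assumption 1 guarantees consistency of $\hat\lambda_M$ if and only if $M\beta_N\to0$.

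## 6. DISCUSSION

Under Assumption 3 with $\kappa=1$, both features of (1.3) have a simple source. The influence of a single factor has a tail of order at most $1/x$. The average of $M$ such influences is $O_p(\log M)$, which gives the rate. Their maximum is $O_p(M)$, which gives the range.

Several limits should be noted. Theorem 4.1 does not cover deterministic systems or unbounded noise, although Theorem 3.2(a) does. We have not shown that the bounds for $\kappa<1$ are sharp, and the necessity of the logarithm is established by a one-dimensional example. Theorem 5.1 describes what can be deduced from Assumption 1, and a particular regression method may do better. Finally, our rates concern $\hat\lambda_M-\lambda_M$. The remaining error, $\lambda_M-\lambda$, would be present even if $f$ were known.

## APPENDIX A: PROOFS OF THEOREMS 3.1 AND 3.2

Fix $M$, $\delta$, and unit vectors $v,w$, and put $u_t=T_tv$. Define

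$$\Gamma_t=\{y:\ w^\top T^U_{t,M}\,y>0\text{ for every }\delta\text{-admissible }U\},\qquad0\le t\le M.$$

This is a convex cone that does not contain 0 and depends only on $J_t,\ldots,J_{M-1}$. The minimum of $w^\top T^U_{t,M}y$ over admissible $U$ is jointly continuous in $y$ and these matrices. Hence $\Gamma_t$ is open and depends measurably on them. Set

$$\xi_t=\frac{|u_t|}{\operatorname{dist}(u_{t+1},\partial\Gamma_{t+1})},\qquad0\le t<M,$$

with $\xi_t=\infty$ when the denominator is 0.

**Lemma A.1.** *Suppose that $w^\top T_Mv>0$ and $\delta\xi_t\le1/2$ for all $t$. Then, for every admissible $U$, we have $w^\top T_M^Uv>0$ and*

$$\left|\log\frac{w^\top T^U_Mv}{w^\top T_Mv}\right|\le2\delta\sum_{t<M}\xi_t.$$

*Proof.* We show by backward induction that $u_t\in\Gamma_t$. This holds for $t=M$. Suppose that $u_{t+1}\in\Gamma_{t+1}$, and let $r$ be its distance from the boundary.

Fix an admissible $U$. Write $\phi_s=w^\top T^U_{s,M}u_s$ and $\ell(y)=w^\top T^U_{t+1,M}y$. The linear function $\ell$ is positive on the open ball of radius $r$ about $u_{t+1}$, so its norm is at most $\ell(u_{t+1})/r=\phi_{t+1}/r$. Since $\phi_t=\ell(u_{t+1}+U_tu_t)$,

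$$|\phi_t-\phi_{t+1}|\le\delta\xi_t\,\phi_{t+1}.\tag{A.1}$$

Thus $\phi_t>0$. As $U$ was arbitrary, $u_t\in\Gamma_t$, and the induction is complete.

Now apply $|\log(1+x)|\le2|x|$, valid for $|x|\le1/2$, to each ratio $\phi_t/\phi_{t+1}$ and sum over $t$. ∎

*Proof of Theorem 3.1.* Let $V$ be a uniformly distributed orthogonal matrix, independent of the process. Form the variables $\xi_t$ for each of the $2d^2$ pairs in which $v$ is a column of $V$ and $w$ is plus or minus a coordinate vector. By Assumption 3, each of these $2d^2M$ variables satisfies $P(\xi_t\ge x)\le Kx^{-\kappa}$.

Choose $A\ge1$ with $2d^2KA^{-\kappa}\le p/2$, and put $R=AM^{1/\kappa}$. With probability at least $1-p/2$, all the variables are less than $R$. Also,

$$E\min(\xi_t,R)\le1+K\int_1^Rx^{-\kappa}\,dx\le Ch_\kappa(M).$$

By Markov's inequality, there is an event of probability at least $1-p$ on which all the variables are less than $R$ and their sum $\Xi$ is at most $C'Mh_\kappa(M)$. Take $c_p=(2A)^{-\kappa}$, so that $M\delta^\kappa\le c_p$ implies $\delta R\le1/2$.

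On this event no entry of $T_MV$ is zero, because each $\xi_{M-1}$ is finite. Apply Lemma A.1 to each entry, with the appropriate sign of $w$. For every admissible $U$, each entry of $T_M^UV$ is then the corresponding entry of $T_MV$ times a factor in $[e^{-D},e^D]$, where $D=2\delta\Xi$. Comparison with the Frobenius norm, followed by Bernoulli's inequality, gives

$$\|T_M^U\|\le\{1+\sqrt d\,(e^D-1)\}\|T_M\|\le e^{\sqrt d\,D}\|T_M\|.$$

The same inequality holds with the two products exchanged. Thus $\mathcal E_M(\delta)\le2\sqrt d\,\delta\,\Xi/M$, which proves (3.2).

By Assumption 1 there is a constant $A'$ such that, for large $N$, the errors $\hat J_t-J_t$ are $A'\beta_N$-admissible with probability at least $1-p$. Taking $\delta=A'\beta_N$ in (3.2) proves (3.3). Under Assumption 2, $\lambda_M\to\lambda$ almost surely (Furstenberg and Kesten 1960), and consistency follows. ∎

*Proof of Theorem 3.2.* We first note that

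$$Z_\delta(\mathbf B)\le Z_{\delta+\epsilon}(\mathbf A)\quad\text{if}\quad\max_t\|B_t-A_t\|\le\epsilon.\tag{A.2}$$

To see this, write $B_t=A_t+(B_t-A_t)$ in each product in (3.4), expand, and bound each difference by $\epsilon$. An index can now be removed in two ways, with weight $\delta$ or with weight $\epsilon$. Summing over these choices gives (A.2).

Let $\mathbf J=(J_0,\ldots,J_{M-1})$. With probability tending to 1, all the errors are at most $\delta_N$. Then (A.2) gives

$$\|T_M\|=Z_0(\mathbf J)\le Z_{\delta_N}(\hat{\mathbf J})\le Z_{2\delta_N}(\mathbf J),\tag{A.3}$$

which proves the first assertion.

(a) The function $Z_\delta$ is submultiplicative under concatenation of sequences, as one sees by splitting the product that crosses the junction. For a single matrix it equals $\|J_0\|+\delta$. By the subadditive ergodic theorem (Kingman 1968), for each fixed $\delta$,

$$M^{-1}\log Z_\delta(\mathbf J)\to\Lambda(\delta)=\inf_mm^{-1}E\log Z_\delta(J_0,\ldots,J_{m-1})\quad\text{a.s.}$$

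Exchanging infima and using monotone convergence gives $\inf_{\delta>0}\Lambda(\delta)=\inf_mE\lambda_m=\lambda$. Since $Z_\delta$ increases with $\delta$, it follows that

$$M^{-1}\log Z_\delta(\mathbf J)\to\lambda\quad\text{a.s. as }M\to\infty\text{ and }\delta\to0.\tag{A.4}$$

Together with (A.3), this proves (a).

(b) Let $z_t$ be given by (3.5) for $\mathbf J$, and define the seminorms

$$G_t(y)=|T_{t,M}y|+\delta\sum_{s=t}^{M-1}z_{s+1}|T_{t,s}y|.$$

Then $G_M(y)=|y|$ and $G_t(y)=G_{t+1}(J_ty)+\delta z_{t+1}|y|$.

For any orthonormal basis $v_1,\ldots,v_d$ and any matrix $A$, we have $\|A\|\le\sum_j|Av_j|$. Hence some coordinate vector $e$ satisfies $G_t(e)\ge z_t/d$; take the first such vector. In $G_t(y)$, replace each $|T_{t,s}y|$, $t\le s\le M$, by the inner product of $T_{t,s}y$ with the unit vector along $T_{t,s}e$, or by 0 if $T_{t,s}e=0$. This defines a linear function $\ell_t$, determined by $J_t,\ldots,J_{M-1}$, with $|\ell_t|\le G_t$ and $\ell_t(e)\ge z_t/d$. Therefore

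$$G_t(y)\ge(z_t/d)\operatorname{dist}(y,\ker\ell_t).$$

Let $v$ be a column of the random orthogonal matrix $V$, and put $\zeta_t=|u_t|/\operatorname{dist}(u_{t+1},\ker\ell_{t+1})$. A hyperplane is the boundary of an open half-space, so $P(\zeta_t\ge x)\le Kx^{-\kappa}$. The recursion for $G_t$ gives $G_t(u_t)\le(1+d\delta\zeta_t)G_{t+1}(u_{t+1})$. Hence

$$G_0(v)\le|T_Mv|e^{D(v)},\qquad D(v)=\sum_{t<M}\log(1+d\delta\zeta_t).$$

Let $D=\sum_jD(v_j)$, the sum being over the columns of $V$. Then

$$z_0-\|T_M\|\le\sum_j\{G_0(v_j)-|T_Mv_j|\}\le d\,\|T_M\|(e^D-1),$$

so $\log(z_0/\|T_M\|)\le dD$ by Bernoulli's inequality. For $\delta\le1/2$,

$$E\log(1+d\delta\zeta_t)\le d\delta+K\int_1^\infty\frac{d\delta\,x^{-\kappa}}{1+d\delta x}\,\mathrm dx\le Cr_\kappa(\delta).$$

Thus the nonnegative variable $M^{-1}\log Z_\delta(\mathbf J)-\lambda_M$ has expectation at most $C'r_\kappa(\delta)$, for every $M$.

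Markov's inequality and (A.3) now give the first bound in (b). The second follows in the same way from $\|T_M^U\|\le Z_\delta(\mathbf J)$, with $\delta$ a large multiple of $\beta_N$. ∎

## APPENDIX B: PROOF OF THEOREM 4.1

The constants $c$ and $C$ may depend on the system, on $\kappa$, and on the fixed lengths chosen below. They do not depend on $t$, $\eta$, $\tau$, $k$, or the cone. We use two standard facts.

*(F1)* If $\Gamma\subset\mathbb R^d$ is open and convex, the points of a fixed ball that lie within $\eta$ of $\partial\Gamma$ have volume at most $C\eta$. Indeed, the inner and outer level sets of the distance function lie in boundaries of convex sets. The part of such a boundary inside the ball has area at most that of the sphere, and the coarea formula gives the bound. For cones, scaling gives the same bound for the uniform measure on the unit sphere.

*(F2)* If $g$ is analytic near a compact cube and does not vanish identically on it, then $\{|g|\le\tau\}$ has measure at most $C\tau^\theta$ in the cube, for some $\theta>0$. Indeed, by Weierstrass preparation $g$ is locally, after a rotation, a nonvanishing function times a monic polynomial in one coordinate. A monic polynomial of degree $r$ is at most $\tau$ in modulus on a set of length at most $2r\tau^{1/r}$.

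For a string $y=(y_1,\ldots,y_m)\in\mathcal I^m$ with $m\ge d$, put

$$\Pi(y)=J(y_m,\ldots,y_{m-d+1})\cdots J(y_d,\ldots,y_1).$$

**Lemma B.1.** *There is an $s>0$ such that $\int_{\mathcal I^m}|\det\Pi(y)|^{-s}dy<\infty$ for every $m\ge d$. In case (a) of the theorem every $s$ has this property, and in case (b) every $s<1$ does.*

*Proof.* Up to sign, the determinant is the product of the values of $\partial_df$ on successive windows of length $d$. Case (a) is immediate.

In case (b), compactness gives a finite partition of $\mathcal I$ into intervals with the following property. For each $z\in\mathcal I^{d-1}$ and each interval, either $|\partial_df(z,\cdot)|\ge c$ throughout the interval or $|\partial_d^2f(z,\cdot)|\ge c$ throughout it. Hence $\sup_z\int_{\mathcal I}|\partial_df(z,x)|^{-s}dx<\infty$ for $s<1$. Integrate over $y_1,y_2,\ldots$ in turn. At each step the variable occurs in only one remaining factor, as its last argument.

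In general, $\partial_df\not\equiv0$ by Assumption 5, so (F2) gives an $s>0$ for which $|\partial_df|^{-sd}$ is integrable. Sort the factors into $d$ classes by position modulo $d$. Factors in the same class involve disjoint variables, so Hölder's inequality across the classes completes the proof. ∎

**Lemma B.2.** *There are an integer $m$ and a set $\mathcal A\subset\{d,\ldots,m-d+1\}$ of $d^2-1$ indices such that*

$$\Delta(y)=\det[\Pi(y),\ \partial_j\Pi(y):j\in\mathcal A]$$

*does not vanish identically on $\mathcal I^m$. Here matrices are regarded as vectors in $\mathbb R^{d^2}$.*

*Proof.* Let $\bar x$ consist of $d-1$ copies of $x_*$. For a nonempty string $z$ with entries in the interior of $\mathcal I$, put $W(z)=\Pi(\bar x,z,\bar x)$. Call $z$ *regular* if $W(z)$ is invertible. In that case, let $\mathcal V(z)$ be the span of the identity and all the matrices $W(z)^{-1}\partial_jW(z)$. Since $W(z,\bar x,\tilde z)=W(\tilde z)W(z)$,

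$$\mathcal V(z,\bar x,\tilde z)\supset\mathcal V(z)+W(z)^{-1}\mathcal V(\tilde z)W(z).\tag{B.1}$$

Choose a regular $z^\circ$ that maximizes $\dim\mathcal V$, and set $\mathcal U=W(z^\circ)\mathcal V(z^\circ)W(z^\circ)^{-1}$. By maximality and (B.1), $\mathcal V(\tilde z)\subset\mathcal U$ for every regular $\tilde z$. Comparing dimensions gives $\mathcal V(z^\circ)=\mathcal U$. Applying (B.1) with $\tilde z=z^\circ$ then gives

$$W(z)^{-1}\mathcal U\,W(z)=\mathcal U\quad\text{for every regular }z.\tag{B.2}$$

For $A\in\mathcal U$, the derivative $\partial_j(W^{-1}AW)=[W^{-1}AW,\ W^{-1}\partial_jW]$ therefore belongs to $\mathcal U$. Evaluating at $z^\circ$ shows that $\mathcal U$ is closed under commutators. The constant strings of lengths 1 and 2 have $W=J_*^d$ and $W=J_*^{d+1}$, so (B.2) also shows that $\mathcal U$ is invariant under conjugation by $J_*$.

Let $H_j$ be the $j$th row of $H$, and let $e_1$ be the first coordinate vector. Differentiating at the one-letter string $x_*$ shows that $\mathcal U$ contains

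$$Q=\sum_{j=1}^dJ_*^{-j}e_1H_jJ_*^{j-1}.$$

The eigenvalues of $J_*$ are distinct, with right eigenvectors $r_b=(\gamma_b^{d-1},\ldots,1)^\top$. Let $l_1,\ldots,l_d$ be the dual basis. Each $l_a^\top e_1$ is nonzero, because $e_1,J_*e_1,\ldots,J_*^{d-1}e_1$ is a basis. By (4.1),

$$l_a^\top Qr_b=(l_a^\top e_1)\,\gamma_b^{d-1}\sum_{j,k}H_{jk}\gamma_a^{-j}\gamma_b^{\,j-k}\ne0\qquad(a\ne b).$$

The map $A\mapsto J_*^{-1}AJ_*$ has eigenvectors $E_{ab}=r_al_b^\top$, with eigenvalues $\gamma_b/\gamma_a$. These eigenvalues are simple for $a\ne b$. The spectral projections are polynomials in the map, and applying them to $Q$ shows that the complexification of $\mathcal U$ contains every $E_{ab}$ with $a\ne b$. It also contains the commutators $E_{aa}-E_{bb}$ and the identity. Thus $\mathcal U$ contains all real $d\times d$ matrices.

Consequently $W(z^\circ)$ and $d^2-1$ of its partial derivatives form a basis. The string $y=(\bar x,z^\circ,\bar x)$ proves the lemma. ∎

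Call the coordinates in $\mathcal A$ *active*. Multiply $\Delta$ by a constant so that $|\Delta|\le1$ on $\mathcal I^m$, and put $q=d^2+1$.

**Lemma B.3.** *Fix the inactive coordinates, a unit vector $v$, and an open convex cone $\Gamma$. For $0<\tau\le1$, the set of active coordinates on which*

$$|\Delta(y)|\ge\tau\quad\text{and}\quad\operatorname{dist}(\Pi(y)v,\partial\Gamma)\le\eta$$

*has measure at most $C\tau^{-q}\min(1,\eta)$, uniformly in the fixed quantities.*

*Proof.* Consider the map $\Psi(\rho,y_{\mathcal A})=\rho\,\Pi(y)$ from $[1,2]\times\mathcal I^{d^2-1}$ to $\mathbb R^{d^2}$. Its first and second derivatives are uniformly bounded. Where $|\Delta|\ge\tau$, its Jacobian determinant is at least $c\tau$ in modulus, and hence so is the least singular value of its derivative.

By Taylor's theorem, two distinct points of this region with the same image are at least $c\tau$ apart. Each matrix therefore has at most $C\tau^{-d^2}$ preimages in the region. By the area formula, the preimage there of a set $S$ has measure at most $C\tau^{-q}\operatorname{Leb}(S)$.

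Take $S=\{A:\|A\|\le2\sup\|\Pi\|,\ \operatorname{dist}(Av,\partial\Gamma)\le2\eta\}$. By (F1) and Fubini's theorem, $\operatorname{Leb}(S)\le C\eta$. Because $\Gamma$ is a cone, $\Psi$ maps the product of $[1,2]$ with the set in the lemma into $S$. This gives the bound $C\tau^{-q}\eta$. The bound for $\eta>1$ is trivial. ∎

*Proof of Theorem 4.1.* It suffices to prove (3.1) for any $\kappa\le1$ with $\kappa<s$, where $s$ is as in Lemma B.1. Let $\theta$ be the exponent in (F2) for $\Delta$. Choose $n$ so that

$$(n-1)\,\theta\,(1-\kappa/s)>q,\tag{B.3}$$

and put $L=nm$. By Assumption 4, any fixed number of consecutive observations has a bounded joint density. In particular, every $J_t$ is invertible almost surely.

We will use the fact that, for invertible matrices $A$ of bounded norm,

$$|Ay|\ge c|\det A|\,|y|,\qquad\operatorname{dist}(Ay,\partial\Gamma)\ge c|\det A|\operatorname{dist}(y,\partial(A^{-1}\Gamma)).\tag{B.4}$$

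*Times $t<L$.* Condition on the series. By (B.4), (F1), and $|u_t|\le C$, the conditional probability of the event in (3.1) is at most $C\min(1,\eta/|\det T_{t+1}|)$. Its expectation is at most $C\eta^\kappa E|\det T_{t+1}|^{-\kappa}\le C\eta^\kappa$, by Lemma B.1.

*Times $t\ge L$.* Let $y=(x_{t-L+1},\ldots,x_t)$. Condition on $v$, on $x_r$ for $r\le t-L$, and on $\varepsilon_r$ for $r\ge t+2$. The conditional density of $(y,x_{t+1})$ on $\mathcal I^{L+1}$ is bounded by a constant, and $\Gamma$ is now a function of $X_{t+1}$. It is enough to bound the Lebesgue measure of the event in $y$, uniformly in $x_{t+1}$ and the conditioning variables.

Let $v_0$ be the unit vector along $u_{t-L+d}$. Since $u_{t+1}=\Pi(y)u_{t-L+d}$ and $|u_t|\le C|u_{t-L+d}|$, the event implies

$$\operatorname{dist}(\Pi(y)v_0,\partial\Gamma)\le C\eta.\tag{B.5}$$

Divide $y$ into consecutive pieces $y^{(1)},\ldots,y^{(n)}$ of length $m$. The vector $v_0$ involves only the first $d-1$ coordinates of $y$, and $\Gamma$ involves only the last $d-1$. Neither involves an active coordinate of any piece.

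Write $\Pi(y)=A_i\Pi(y^{(i)})B_i$, where $A_i$ and $B_i$ collect the later and earlier factors. These matrices do not involve the active coordinates of piece $i$, because any window of length $d$ containing such a coordinate lies inside that piece. By (B.4), inequality (B.5) implies

$$\operatorname{dist}\left(\Pi(y^{(i)})\frac{B_iv_0}{|B_iv_0|},\ \partial(A_i^{-1}\Gamma)\right)\le\frac{C\eta}{|\det A_iB_i|}.$$

For $k\ge0$, let $S_{k,i}$ be the set of $y$ with $|\Delta(y^{(j)})|\le2^{-k}$ for all $j\ne i$. This set places no restriction on piece $i$, and by (F2) its measure is at most $C2^{-k\theta(n-1)}$. Considering the largest of the values $|\Delta(y^{(i)})|$ shows that the sets

$$S_{k,i}\cap\{|\Delta(y^{(i)})|\ge2^{-k-1}\}$$

cover almost all of $\mathcal I^L$.

On one such set, integrate first over the active coordinates of piece $i$ and apply Lemma B.3. Use $\min(1,x)\le x^\kappa$ and $|\det A_iB_i|\ge c|\det\Pi(y)|$. The part of the set on which (B.5) holds then has measure at most

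$$C2^{kq}\eta^\kappa\int_{S_{k,i}}|\det\Pi(y)|^{-\kappa}dy\le C\eta^\kappa\,2^{kq}\,2^{-k\theta(n-1)(1-\kappa/s)},$$

by Hölder's inequality and Lemma B.1. By (B.3), the sum over $k$ and $i$ is at most $C\eta^\kappa$. ∎

## APPENDIX C: PROOF OF THEOREM 5.1

Write $\beta=\beta_N\le1$ and $a_t=a\cos(2\pi x_t)$. The $a_t$ are iid with density $\{\pi\sqrt{a^2-x^2}\}^{-1}\ge1/(\pi a)$ on $(-a,a)$. Any interval of length at most $a$ has probability at most $1/2$. Jensen's formula, applied to the polynomial $(a/2)z^2+yz+a/2$, gives

$$E\log|a_t+y|\ge\log(a/2)\quad\text{for all real }y.\tag{C.1}$$

When $b=0$, this proves $\lambda\ge\log(a/2)$.

When $b\ne0$, describe a direction by its slope $m=y_1/y_2\in\mathbb R\cup\{\infty\}$. The matrix $J_t$ acts on slopes by $m\mapsto a_t+b/m$. The upper left entry of $T_M$ is the product of the $M$ successive slopes obtained from the initial slope $\infty$. Applying (C.1) conditionally to each gives $E\lambda_M\ge\log(a/2)$, and so again $\lambda\ge\log(a/2)$.

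*Part (a).* Put $Y_t=(a_t^2+M^{-2})^{-1/2}$ and $\hat J_t=a_t(1+\beta Y_t)$. Then $|\hat J_t-J_t|\le\beta$, and

$$\hat\lambda_M-\lambda_M=M^{-1}\sum_{t<M}\log(1+\beta Y_t).$$

Direct integration gives $EY_t=(2/\pi a)\log M+O(1)$ and $EY_t^2=O(M)$. By Chebyshev's inequality, the average of the $Y_t$ is $(2/\pi a)\log M+O_p(1)$. Since $\beta Y_t\le M\beta\to0$, we have $\log(1+\beta Y_t)=\beta Y_t(1+o(1))$ uniformly in $t$. This proves (a).

*Part (b).* We steer an expanding direction into a contracting one, as in Bochi (2002), and estimate the chance that this is possible within the block.

Put $n=\lfloor M/3\rfloor$, $B=T_{0,n}$, and $A=T_{2n,M}$. Let $m_n$ be the slope of a leading left singular vector of $B$. Let $s_{2n}$ be the slope of a right singular vector of $A$ for its smaller singular value. For $n\le t<2n$, define

$$m_{t+1}=a_t+b/m_t,\qquad s_t=b/(s_{t+1}-a_t).$$

Let $R_t$ be the compact set of slopes that can be reached at time $t$ from $m_n$ when each of $a_n,\ldots,a_{t-1}$ may be changed by at most $\beta$. Put $Q_t=\{b/m:m\in R_t\}$ and $F_t=\{s_t\in R_t\}$. Then

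$$F_t=\{s_{t+1}-a_t\in Q_t\},\qquad F_{t+1}=\{s_{t+1}-a_t\in Q_t+[-\beta,\beta]\}.$$

In particular, $F_t\subset F_{t+1}$. The set $Q_t$ depends only on the $a_r$ with $r<t$, and $s_{t+1}$ depends only on those with $r>t$.

Let $\mathcal J=[-a/2,a/2]$. For $n<t<2n-1$, consider the event

$$\Omega_t=\{s_{t+1}\in\mathcal J,\ b/m_t\in\mathcal J\}.$$

Given the later variables, the first requirement excludes an interval of length at most $4|b|/a\le a$ for $a_{t+1}$. Given the earlier variables, the second excludes such an interval for $a_{t-1}$. The two requirements are independent, so $P(\Omega_t)\ge1/4$.

Let $P_t$ denote conditional probability given all $a_r$ with $r\ne t$. On $\Omega_t$, the variable $s_{t+1}-a_t$ has conditional density at least $1/(\pi a)$ on $\mathcal J$, and $Q_t$ meets $\mathcal J$. If every point of $\mathcal J$ is within $\beta$ of $Q_t$, then $P_t(F_{t+1})\ge1/\pi$. Otherwise the 1-Lipschitz function $\operatorname{dist}(\cdot,Q_t)$ takes every value in $(0,\beta]$ on $\mathcal J$, and so $P_t(F_{t+1}\setminus F_t)\ge\beta/(\pi a)$. In either case,

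$$P_t(F_{t+1}\setminus F_t)+\beta P_t(F_t)\ge\frac\beta{\pi a}\quad\text{on }\Omega_t.$$

Taking expectations gives $P(F_{t+1})\ge(1-\beta)P(F_t)+\beta/(4\pi a)$. Hence

$$P(F_{2n})\ge\frac{1-(1-\beta)^{n-2}}{4\pi a},\tag{C.2}$$

which is bounded away from 0 for large $N$ when $\liminf M\beta>0$.

On $F_{2n}$, choose changes that carry $m_n$ to $s_{2n}$. For measurability, take the lexicographically smallest choice in this compact set. Make no other changes. Let $\hat Q$ be the altered product over the times $n,\ldots,2n-1$. Splitting $B$ into its two singular components gives

$$\|A\hat QB\|\le\|\hat Q\|\left(\frac{|b|^{M-2n}}{\|A\|}\,\|B\|+\|A\|\,\frac{|b|^n}{\|B\|}\right),$$

because the two fractions are the smaller singular values of $A$ and $B$.

Both $\log\|A\|$ and $\log\|B\|$ equal $\lambda M/3+o_p(M)$. By (A.2), (A.4), and stationarity, $\log\|\hat Q\|\le\lambda M/3+o_p(M)$. Thus, on $F_{2n}$,

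$$\hat\lambda_M\le\frac{\lambda+\log|b|}3+o_p(1).$$

Since $\log|b|<0$, this inequality and (C.2) prove (b). ∎
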